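# Strategy-proof grading with juries of variable size

Claude

*Autonomous unpublished manuscript*

## Abstract

Conferences and examination boards often call extra graders when the first ones disagree. Laraki and Varloot characterized strategy-proof grading when voting rights are fixed in advance. We let the rights depend on the grades already cast, and ask how many voters strategy-proofness then costs.

Grades are real numbers drawn independently from an unknown electorate. For every electorate, the final grade must be an approximate median with probability at least $1-\delta$. To each continuous electorate we attach an explicit function $h$. As $\delta\to0$, the optimal expected jury size divided by $\log(1/\delta)$ is

- the **minimum** of $h$ without incentive constraints;
- the **mean** of $h$ if no voter may bring the final grade closer to her own;
- the **maximum** of $h$, which is the cost of a fixed jury, under the stronger definition of Laraki and Varloot.

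Incentives are required for every outcome of the regulator's lottery, and the second lower bound holds on average over translations of the electorate. The mean is attained by drawing a coarse grading scale at random. For small tolerances and a density that is constant near the median, it is asymptotically the geometric mean of the other two costs. We also show that, with at least three grades, a deterministic strategy-proof procedure that always announces the median of an odd jury has the outcome distribution of a fixed jury.

## 1 Introduction

Should a program chair ask for two more reviews when the first three disagree? Suppose she does so whenever two grades are at least two points apart, and then announces the median. The grades $2,3,3$ end the process with the result $3$. If the first reviewer writes $1$ instead of $2$, two colleagues are called. If both give $2$, he obtains exactly the grade he wanted. The median of three is strategy-proof, and so is the median of five, but the rule for choosing between them is not.

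There is a good reason to want such a rule. A consensual candidate can be graded by a small jury, while a divisive one needs a large jury, and the regulator does not know beforehand which is which. With many candidates, giving all of them the large jury wastes many evaluations.

Laraki and Varloot (2023) study grading when each voter has the right to grade only some candidates. They take these rights as given and leave their optimal allocation open. We ask: *if rights are granted one at a time, in view of the grades already cast, how much can be saved without losing strategy-proofness?*

The answer depends on the definition of strategy-proofness. Their axiom (SP) forbids a voter from moving the final grade *in the direction of* her own. The weaker axiom (DSP) forbids her from moving it *closer to* her own. The median satisfies both. With sequential rights, the two axioms have very different costs.

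Suppose we accept an error $\varepsilon$ on the grade and an error $\eta$ on the size of the majority, and the electorate has constant density $f$ within $\varepsilon$ of its median. Let $\delta\to0$, and then let $\eta$ and $f\varepsilon$ be small. The optimal expected jury sizes, in units of $\log(1/\delta)$ and averaged over translations of the electorate, are as follows.

| Constraint | Jury size | For $\eta=0.01$, $f\varepsilon=0.09$ |
|---|---|---|
| none | $1/\big(2(\eta+f\varepsilon)^2\big)$ | 50 |
| DSP | $1/\big(2\eta(\eta+f\varepsilon)\big)$ | 500 |
| SP | $1/(2\eta^2)$ | 5000 |

**Main contributions and literature.**

- Optional stopping does not improve the majority grade. With at least three grades and odd juries, SP forces the outcome distribution of a fixed jury (Theorem 1).
- We find the optimal cost under DSP and under SP, with exact constants as $\delta\to0$, for every continuous electorate (Theorem 2). The lower bounds allow any adaptive choice of whom to ask.
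- The DSP optimum is attained by a mechanism that does not depend on the electorate. The DSP row of the table holds up to universal constants for all $\delta\le1/20$ and $\eta\le1/4$ (Theorem 3).

For a fixed jury, the strategy-proof rules are known from Moulin (1980) and Border and Jordan (1983), who call the property SP uncompromisingness. Barberà and Jackson (1994) treat rules with gaps in their range. Massó and Moreno de Barreda (2011) characterize the DSP rules as generalized medians disturbed by discontinuities. Our Lemma 2 is an option-set argument in that tradition. Caragiannis, Procaccia and Shah (2016) study the accuracy of truthful estimators with a fixed sample size. None of these works lets the jury depend on the grades.

Without incentives, adapting the sample size to the dispersion goes back to Stein (1945). Sequential confidence bounds for medians and quantiles are due to Darling and Robbins (1967) and Howard and Ramdas (2022), among others. The unconstrained case of Theorem 2 is an instance of the principle that Degenne and Koolen (2019) establish for problems with finitely many answers. We include it as a benchmark and claim no novelty for it. Bhatt, Gehrlein and Valkanova (2026) study when to stop a majority vote.

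Randomly shifted grids are used for truthful auctions by Goldberg and Hartline (2003), and for replicable algorithms by Impagliazzo et al. (2022). Hopkins et al. (2024) lower the expected cost of replicable testing by a sequential test against a random threshold, an idea close to our upper bound. A price of truthfulness for adaptive sampling is also known in bandit auctions (Babaioff, Sharma and Slivkins 2009; Devanur and Kakade 2009). We know of no earlier determination of this price for single-peaked voters.

**Structure of the paper.** Section 2 gathers the notations. Section 3 defines SP and DSP and treats the majority grade. Section 4 states the optimal jury sizes. Section 5 builds the optimal mechanism, and Section 6 gives the inequality behind the lower bounds. Section 7 discusses extensions. The longer proofs are in the appendix.

## 2 Notations

- There is one candidate until Section 7. Grades are real numbers, except that Theorem 1 also covers finite scales.
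- $\mathcal N$ is the finite set of available voters, which the regulator may take as large as she likes. A voter who is asked always gives a grade.
- A profile is $\mathbf v=(v_i)_{i\in\mathcal N}$. The profile $\mathbf v[v_i:=w_i]$ is obtained by replacing the grade of $i$.
- A **deterministic procedure** looks, at each step, at the grades read so far. It either gives the right to vote to a new voter and reads her grade, or stops and announces a final grade.
- The final grade is $\varphi(\mathbf v)$. The **jury** $\mathcal D(\mathbf v)$ is the set of voters who were asked, and $\tau=\#\mathcal D(\mathbf v)$. Changing grades outside the jury changes neither the jury nor the final grade.
- A **procedure** draws a **seed** $\xi$, independently of the grades, and runs the corresponding deterministic procedure. All maps are assumed jointly measurable.
- An **electorate** is a probability distribution $F$ on $\mathbb R$. We also write $F(x)=F((-\infty,x])$. Under $\mathbb P_F$ and $\mathbb E_F$, the grades are independent with law $F$. For continuous $F$ we fix a median $\mu$, so that $F(\mu)=1/2$.
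- $F_s$ is $F$ translated by $s$. Averages over translations are written
$$\overline{\mathbb E}_F\,\tau=\liminf_{\Lambda\to\infty}\frac1\Lambda\int_0^\Lambda\mathbb E_{F_s}\tau\,ds,$$
and $\overline{\mathbb P}_F$ is defined in the same way.
- The **majority grade** of an odd jury is the median of its grades (Balinski and Laraki 2007).
- Logarithms are natural, and $L=\log(1/\delta)$.

## 3 Strategy-proofness with sequential rights: SP and DSP

### 3.1 Two definitions

**Definition 1 (Strategy-proofness: SP).** A procedure is SP if, for every seed and all $\mathbf v$, $i$ and $w_i$,
$$\varphi(\mathbf v)>v_i\Rightarrow\varphi(\mathbf v[v_i:=w_i])\ge\varphi(\mathbf v),\qquad \varphi(\mathbf v)<v_i\Rightarrow\varphi(\mathbf v[v_i:=w_i])\le\varphi(\mathbf v).$$

**Definition 2 (Distance strategy-proofness: DSP).** A procedure is DSP if, for every seed and all $\mathbf v$, $i$ and $w_i$,
$$|\varphi(\mathbf v)-v_i|\le|\varphi(\mathbf v[v_i:=w_i])-v_i|.$$

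SP is the axiom of Laraki and Varloot, and it implies DSP. Both are required seed by seed, so the lottery and the earlier grades can be made public.

### 3.2 The majority grade of a variable jury

One might hope to repair the example of the introduction with a better stopping rule. The next theorem shows that any such repair imitates a fixed jury.

**Theorem 1 (Rigidity of the majority grade).** *Let the scale be $\mathbb R$ or a finite set of at least three grades. Suppose a deterministic SP procedure always stops with an odd jury and announces its majority grade. Then there is an odd number $n=2k-1$ such that:*

1. *For every electorate, the final grade has the same law as the majority grade of a fixed jury of size $n$.*
2. *If voters are called in a fixed order, the final grade is the majority grade of the first $n$.*
3. *Every jury has at least $k$ members. It has at least $n$ members if the scale is $\mathbb R$ and the grades are distinct.*

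(Proof A.1.)

## 4 Reliability and the size of the jury

### 4.1 Reliability

Fix $\varepsilon>0$ and $\eta\in(0,1/2)$, and put $q=1/2-\eta$. We reject a final grade when a share of at least $1/2+\eta$ of the electorate finds it wrong by more than $\varepsilon$, all in the same direction.

**Definition 3 (Reliability).** A grade $x$ is *too high* for $F$ if $F([x-\varepsilon,\infty))\le q$. It is *too low* if $F((-\infty,x+\varepsilon])\le q$. A procedure is *$\delta$-reliable* if, for every electorate, its final grade is too high or too low with probability at most $\delta$.

### 4.2 The minimum, the mean and the maximum

Let
$$K(p)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},$$
which is increasing on $[q,1]$. For continuous $F$ and $x\in[\mu-\varepsilon,\mu+\varepsilon]$, define
$$h_F(x)=\frac1{K\big(\min\{F(x+\varepsilon),\,1-F(x-\varepsilon)\}\big)}.$$
About $h_F(x)L$ voters are needed to confirm that the particular grade $x$ is neither too high nor too low. With $x$ ranging over $[\mu-\varepsilon,\mu+\varepsilon]$, put
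$$c_{\rm all}(F)=\min_x h_F(x),\qquad c_{\rm DSP}(F)=\frac1{2\varepsilon}\int_{\mu-\varepsilon}^{\mu+\varepsilon}h_F(x)\,dx,\qquad c_{\rm SP}(F)=\max_x h_F(x)=\frac1{K(1/2)}.$$

**Theorem 2 (Optimal jury size).** *Let $\mathcal P$ be the class of all procedures, of DSP procedures, or of SP procedures, and let $c_{\mathcal P}$ be the corresponding constant.*

1. *Every family of $\delta$-reliable procedures in $\mathcal P$ satisfies, for every continuous $F$,*
$$\liminf_{\delta\to0}\ \overline{\mathbb E}_F\,\tau/L\ \ge\ c_{\mathcal P}(F).$$
*For the first and third classes this also holds with $\mathbb E_F$ in place of $\overline{\mathbb E}_F$.*
2. *There is one family of $\delta$-reliable procedures in $\mathcal P$ such that, for every continuous $F$, the cost $\mathbb E_{F_s}\tau$ does not depend on $s$ and*
$$\lim_{\delta\to0}\ \mathbb E_F\,\tau/L=c_{\mathcal P}(F).$$
*For SP, the majority grade of a fixed jury provides such a family.*

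(Proof A.4.)

Some averaging is unavoidable under DSP. A regulator who knew $F$ could position the scale of Section 5 so that it contains a minimizer of $h_F$.

### 4.3 The geometric mean

**Corollary 1.** *Suppose $F$ is continuous and has constant density $f>0$ on $[\mu-\varepsilon,\mu+\varepsilon]$. As $\eta+f\varepsilon\to0$,*
$$c_{\rm all}\sim\frac1{2(\eta+f\varepsilon)^2},\qquad c_{\rm SP}\sim\frac1{2\eta^2},\qquad c_{\rm DSP}\sim\frac1{2\eta(\eta+f\varepsilon)}\sim\sqrt{c_{\rm all}\,c_{\rm SP}}.$$

*Proof.* For $|u|\le\varepsilon$ we have $h_F(\mu+u)=1/K(q+m)$, where $m=\eta+f(\varepsilon-|u|)$. If $u$ is uniform, then $m$ is uniform on $[\eta,\eta+f\varepsilon]$. Since $K(q)=K'(q)=0$ and $K''(p)=1/(p(1-p))$, we have $K(q+m)\sim2m^2$ uniformly on this interval. The mean of $m^{-2}$ there is $1/(\eta(\eta+f\varepsilon))$. ∎

The order of magnitude does not depend on letting $\delta$ tend to zero.

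**Theorem 3 (Fixed confidence).** *Let $\delta\le1/20$ and $\eta\le1/4$.*

1. *If $F$ is continuous with density at most $f$ on $[\mu-\varepsilon,\mu+\varepsilon]$, every $\delta$-reliable DSP procedure satisfies*
$$\overline{\mathbb E}_F\,\tau\ge\frac{L}{360\,\eta(\eta+f\varepsilon)}.$$
2. *There is a $\delta$-reliable DSP procedure, depending only on $\varepsilon,\eta,\delta$, such that*
$$\mathbb E_F\,\tau\le\frac{C\,L}{\eta(\eta+f\varepsilon)}$$
*for every $f>0$ and every continuous $F$ with density at least $f$ on $[\mu-\varepsilon,\mu+\varepsilon]$. Here $C$ is a universal constant.*

(Proof A.5.)

## 5 The random-scale mechanisms

In this section $N$ voters are called in a fixed order.

**Definition 4 (Quotas).** A *quota sequence* consists of numbers $a_t\in\{1,\dots,t\}\cup\{\infty\}$, for $t\le N$, such that
$$a_N\le\lceil N/2\rceil,\qquad\sum_{t\le N}\mathbb P\big(\mathrm{Bin}(t,q)\ge a_t\big)\le\delta/2.$$
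A half-line $A$ is *approved* at the first time $t$ at which at least $a_t$ of the first $t$ grades lie in $A$. This time is $\sigma(A)$, and $\sigma(A)=\infty$ if there is none.

A larger half-line is approved no later than a smaller one. Of two complementary half-lines, at least one is approved by time $N$. We write
$$\tau_x=\min\Big\{N,\ \max\big\{\sigma((x-\varepsilon,\infty)),\ \sigma((-\infty,x+\varepsilon])\big\}\Big\}.$$

**Lemma 1.** *A procedure is $\delta$-reliable if it announces $x$ only when $[x-\varepsilon,\infty)$ and $(-\infty,x+\varepsilon]$ are both approved.*

*Proof.* The upper half-lines of $F$-mass at most $q$ are nested, so their union $U$ has mass at most $q$. If the final grade is too high, then $U$ is approved. This has probability at most $\delta/2$. The other side is symmetric. ∎

**Definition 5 (Random-scale mechanism).** Fix a quota sequence.

1. Draw $\xi$ uniformly in $[0,2\varepsilon)$. The *scale* is $\xi+2\varepsilon\mathbb Z$, and the *cuts* are the midpoints between consecutive grades of the scale.
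2. The *verdict* at a cut $c$ is "above" if $\sigma((c,\infty))\le\sigma((-\infty,c])$, and "below" otherwise. It is reached at the smaller of these two times.
3. Stop as soon as, for some grade $x$ of the scale, "above" has been reached at $x-\varepsilon$ and "below" at $x+\varepsilon$. Announce $x$.

**Proposition 1.** *A random-scale mechanism is well defined, $\delta$-reliable and DSP. Moreover, $\tau\le\tau_{x_0}$ for every grade $x_0$ of its scale.*

*Proof.* All verdicts are reached by time $N$. If the verdict at a cut is "above", it is "above" at all lower cuts. It is "above" at cuts lower than all $N$ grades and "below" at cuts higher than all of them. So exactly one $x$ meets the condition of step 3, and Lemma 1 gives reliability.

If $|x-v_i|\le\varepsilon$, no grade of the scale is closer to $v_i$ than $x$. If $v_i<x-\varepsilon$, voter $i$ counts for the lower half-line at the cut $x-\varepsilon$. A lie can only delay the approval of that half-line and advance the approval of its complement. The verdict therefore stays "above", and the final grade stays at least $x$. The case $v_i>x+\varepsilon$ is symmetric.

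Finally, every cut $c\le x_0-\varepsilon$ has its verdict by time $\sigma((x_0-\varepsilon,\infty))$, and every other cut by time $\sigma((-\infty,x_0+\varepsilon])$. ∎

The same proof shows that the mechanism is SP when the inputs are restricted to its scale. The regulator can thus publish the scale and ask each juror for her favourite grade on it. A coarse scale is usually chosen for the convenience of voters. Theorem 2 gives a second reason to use one: it permits savings that no reliable SP procedure on the full scale can achieve.

## 6 Why no DSP procedure does better

Fix a seed, and let $\rho(y)$ be the final grade when all voters give $y$. For $M>0$ and $S\subseteq\mathcal N$, let $\mathbf e^S$ be the polarized profile equal to $M$ on $S$ and to $-M$ elsewhere.

**Lemma 2 (Polarization).** *A deterministic DSP procedure has a final grade that is nondecreasing in each grade. For all $\mathbf v\in[-M,M]^{\mathcal N}$ and $y,z\in(-M,M)$,*
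$$\min\Big\{\rho(z),\ \varphi\big(-\mathbf e^{\{i:\,v_i\le z\}}\big)\Big\}\ \le\ \varphi(\mathbf v)\ \le\ \max\Big\{\rho(y),\ \varphi\big(\mathbf e^{\{i:\,v_i\ge y\}}\big)\Big\}.$$

(Proof A.2.)

Suppose $\rho(y)<\rho(z)$. By the lemma, the procedure cannot stop until the jurors above $y$, or those below $z$, would also prevail in a polarized election. Reliability for polarized electorates makes this slow, however concentrated the actual grades are. Reliability for unanimous electorates forces $\rho$ to increase about once every $2\varepsilon$, so the slow case cannot be avoided.

To quantify this, let $\pi_T(p,\alpha)$ be the largest possible acceptance probability, on $T$ independent Bernoulli($p$) bits, of a randomized test that accepts $T$ independent Bernoulli($q$) bits with probability at most $\alpha$.

**Proposition 2 (Tail of the jury size).** *Consider a $\delta$-reliable procedure. Let $F$ be continuous, let $y<\mu<z$, let $T\ge0$ be an integer, and put $\bar\pi=\pi_T(1-F(y),\delta)+\pi_T(F(z),\delta)$.*

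1. *If the procedure is DSP, then*
$$\overline{\mathbb P}_F(\tau>T)\ge\min\Big\{1,\frac{z-y}{2\varepsilon}\Big\}\,(1-\delta-\bar\pi).$$
2. *If it is SP, then $\mathbb P_F(\tau>T)\ge1-2\delta-\bar\pi$.*

(Proof A.3.)

## 7 Extensions and conclusion

With many candidates, the regulator grants rights to pairs of a voter and a candidate. The final grade of a candidate $J$ may then use the grades given to other candidates, as the phantom-mappings and proxies of Laraki and Varloot do. When grades are independent across candidates, this does not help.

**Corollary 2 (Many candidates).** *Suppose the grades for the other candidates have a fixed law and are independent of the grades for $J$. Suppose the final grade of $J$ is $\delta$-reliable, and is DSP (respectively SP) in the grades for $J$ for every seed and every value of the other grades. Then the corresponding lower bounds of Theorems 2 and 3 hold for the jury of $J$.*

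*Proof.* Include the grades for the other candidates in the seed. ∎

The upper bounds are obtained by treating each candidate separately.

It matters that incentives hold for every seed. The gap largely closes if voters are risk-neutral and one coin is tossed after the vote.

**Proposition 3 (Risk-neutral voters).** *There is a family of $\delta$-reliable procedures in which truthful grading minimizes the expected distance to the final grade, whatever the other voters report, and for which $\limsup_{\delta\to0}\mathbb E_F\tau/L$ is at most $c_{\rm all}(F)$ computed with $\varepsilon/2$ in place of $\varepsilon$, for every continuous $F$.* (Proof A.6.)

In the regime of Corollary 1, this is asymptotically at most four times the unconstrained cost. We do not know the optimal cost for other attitudes to risk, or when the identity of the jurors is kept secret. We have also not treated the case where only the ranking of the candidates must be reliable.

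**To conclude.** For real grades and vanishing error probability, sequential rights save nothing to first order under SP. Under DSP they save exactly the difference between the maximum and the mean of $h_F$, on average over translations. A coarse scale drawn at random achieves this saving.

## Appendix

### A.1 Proof of Theorem 1

**Step 1: winning sets.** Suppose $\varphi(\mathbf v)\ge\alpha$ and $\{i:w_i\ge\alpha\}\supseteq\{i:v_i\ge\alpha\}$. We show that $\varphi(\mathbf w)\ge\alpha$. Pass from $\mathbf v$ to $\mathbf w$ one voter at a time, and suppose the final grade first falls below $\alpha$ when $i$ changes. If $v_i<\alpha$, this change violates SP. Otherwise $w_i\ge\alpha$, and the reverse change violates SP.

So for each non-minimal grade $\alpha$ there is a family $\mathcal W_\alpha$, closed under supersets, such that $\varphi(\mathbf v)\ge\alpha$ if and only if $\{i:v_i\ge\alpha\}\in\mathcal W_\alpha$. For $\gamma<\alpha<\beta$, a profile with values in $\{\gamma,\beta\}$ has final grade $\gamma$ or $\beta$. Hence $\mathcal W_\alpha=\mathcal W_\beta$.

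Call the sets of this common family *winning*, and call a set *blocking* if its complement is not winning. The set $\mathcal N$ is both, and $\emptyset$ is neither.

**Step 2: an exchange.** Fix three grades, called low, middle and high. Let $B$ be a minimal winning set and let $i\in B$. Consider the profile in which $i$ gives middle, the rest of $B$ gives high, and everyone else gives low. Its final grade is middle. Let $\mathcal D$ be its jury.

Setting all non-jurors to low shows that $B\cap\mathcal D$ is winning, so $B\subseteq\mathcal D$. Since the median is the grade of $i$, the jury contains exactly $\#B-1$ low grades. Setting all non-jurors to high shows that
$$C=(\mathcal D\setminus B)\cup\{i\}$$
is blocking, and $\#C=\#B$. The symmetric construction turns a minimal blocking set, with a chosen member, into a winning set of the same size. So the smallest winning sets and the smallest blocking sets have a common size $k$.

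**Step 3: a race to $k$.** Run the procedure on a profile of high and low grades. Let $P$ and $Q$ be the jurors who have so far given high and low respectively. While $\#P<k$ and $\#Q<k$, the procedure must call a new voter $j$, because stopping would make $P$ winning or $Q$ blocking. We claim that there are then a winning set $B$ and a blocking set $C$, both of size $k$, with
$$P\cup\{j\}\subseteq B\subseteq\mathcal N\setminus Q,\qquad Q\cup\{j\}\subseteq C\subseteq\mathcal N\setminus P.$$

We argue by induction on the number of grades read. The claim at the previous step provides either a winning set of size $k$ containing $P$ and avoiding $Q$, or a blocking set of size $k$ containing $Q$ and avoiding $P$. At the first step both exist trivially. By symmetry, assume we have such a winning set $B_0$.

Choose $i\in B_0\setminus P$, taking $i=j$ if $j\in B_0$. The profile of Step 2 for $(B_0,i)$ agrees with the grades read so far, so its jury contains $P\cup Q\cup\{j\}$. The resulting blocking set is the required $C$. The symmetric construction applied to $(C,j)$ gives the required $B$. This proves the claim.

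It follows that if $\#P$ reaches $k$ first, then $P$ is winning, and if $\#Q$ reaches $k$ first, then $Q$ is blocking. So $S$ is winning exactly when, on the profile that is high on $S$ and low elsewhere, the procedure reads $k$ high grades before $k$ low ones. With Step 1, this proves statement 2.

If each voter belongs to $S$ independently with probability $p$, the successive answers are independent. Then $S$ is winning with probability $\mathbb P(\mathrm{Bin}(2k-1,p)\ge k)$. Taking $p=F([\alpha,\infty))$ proves statement 1.

**Step 4: the size of the jury.** Let $x$ be the final grade at any profile. Unless $x$ is the lowest grade of the scale, moving the non-jurors below $x$ shows that the jurors with grade at least $x$ form a winning set. Likewise, unless $x$ is the highest grade, the jurors with grade at most $x$ form a blocking set. So there are at least $k$ jurors. On $\mathbb R$ with distinct grades, both statements apply and the two sets share exactly one voter, so there are at least $2k-1$. ∎

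### A.2 Proof of Lemma 2

Suppose reports $u<u'$ by one voter give final grades $x$ and $x'$. Adding the inequalities $(x-u)^2\le(x'-u)^2$ and $(x'-u')^2\le(x-u')^2$ gives $(x'-x)(u'-u)\ge0$. This is monotonicity.

We also use the following fact.

> $(*)$ A group of voters with a common grade $u$ cannot bring the final grade closer to $u$ by a joint lie.

Indeed, restore their reports to $u$ one at a time. By DSP, the distance to $u$ never increases.

We prove the upper bound; the lower bound is symmetric. Let $S=\{i:v_i\ge y\}$. Let $\psi(u,u')$ be the final grade when the voters outside $S$ report $u$ and those in $S$ report $u'$. Choose $u_0<y$ such that $v_i\le u_0$ for all $i\notin S$, and put
$$a=\rho(y),\qquad b=\psi(u_0,M).$$
By monotonicity $\varphi(\mathbf v)\le b$. Suppose, for a contradiction, that $b>a$ and $b>\varphi(\mathbf e^S)=\psi(-M,M)$.

Applying $(*)$ to all voters at $y$ gives $y\le(a+b)/2$, and hence $2u_0-b<a$. Let
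$$O=\{\psi(u,M):u\in\mathbb R\},\qquad c=\sup\{o\in O:o<b\}.$$
The last set is nonempty because it contains $\psi(-M,M)$. By $(*)$, $\psi(u,M)$ is a point of $O$ closest to $u$. Taking $u=u_0$ shows that every $o\in O$ with $o<b$ satisfies $o\le2u_0-b$. Thus $c<a<b$.

Choose $u$ with $(c+a)/2<u<(c+b)/2$. The set $O$ avoids $(c,b)$ and has $c$ in its closure, so its closest point to $u$ can only be $c$. Hence $\psi(u,M)=c$.

When $S$ reports $y$, the other voters can obtain $a$ by also reporting $y$. So $(*)$ gives
$$|\psi(u,y)-u|\le|a-u|<u-c.$$
Therefore $\psi(u,y)>c=\psi(u,M)$. Since $y<M$, this contradicts monotonicity. ∎

### A.3 Proof of Proposition 2

We first record standard facts about tests. The function $\pi_T(p,\cdot)$ is nondecreasing, and it is concave because tests can be mixed. For $p>q$,
$$\pi_T(p,\delta)\le\frac{T\,K(p)+\log2}{L},\tag{1}$$
$$\pi_{\lfloor\theta L\rfloor}(p,\delta)\to0\quad\text{as }\delta\to0,\quad\text{if }\theta K(p)<1.\tag{2}$$

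For (1), let a test accept with probability $\pi$ under $p$ and $\alpha\le\delta$ under $q$. The relative entropy between Bernoulli($\pi$) and Bernoulli($\alpha$) is at most $TK(p)$ by data processing, and at least $\pi L-\log2$.

For (2), choose $\gamma$ with $\theta K(p)<\gamma<1$, and let $\ell$ be the log-likelihood ratio of the bits. Then $\pi\le e^{\gamma L}\delta+\mathbb P_p(\ell>\gamma L)$. The first term tends to zero, and so does the second by the law of large numbers.

**Lemma 3.** *Let $A$ be a half-line with $F(A)=p>q$. Let $G$ satisfy $G(A)=q$ and have the same conditional laws as $F$ on $A$ and on its complement (any law on the complement if $p=1$). If an event $E\subseteq\{\tau\le T\}$ is determined by the seed and the grades read, then $\mathbb P_F(E)\le\pi_T(p,\mathbb P_G(E))$.*

*Proof.* Given $T$ bits, simulate the procedure for at most $T$ calls. Draw the grade of the $t$-th juror from the conditional law on $A$ if the $t$-th bit is $1$, and from the law on the complement otherwise. Accept if $E$ occurs. The grade of a newly called voter is independent of the past, so this test accepts with probability $\mathbb P_F(E)$ under Bernoulli($p$) and $\mathbb P_G(E)$ under Bernoulli($q$). ∎

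**Step 1: an increase of $\rho$ delays stopping.** Assume DSP. Fix $\Lambda>0$, and take $M$ large enough that $[y,z+\Lambda]\subset(-M,M)$.

Consider the electorate with mass $q$ at $M$ and mass $1-q$ at $-M$. Every grade above $-M+\varepsilon$ is too high for it. Let $\delta^+(\xi)$ be the probability, given the seed, of announcing such a grade under this electorate. Define $\delta^-(\xi)$ symmetrically. Both have expectation at most $\delta$. Put
$$\kappa(\xi)=\min\big\{1,\ \pi_T(1-F(y),\delta^+(\xi))+\pi_T(F(z),\delta^-(\xi))\big\}.$$
By concavity, $\mathbb E\kappa\le\bar\pi$.

Fix the seed and $s\in[0,\Lambda]$. Let $S$ be the set of jurors with grade at least $y+s$, and $S'$ the set of jurors with grade at most $z+s$. Define
$$E^+=\{\tau\le T,\ \varphi(\mathbf e^S)>-M+\varepsilon\},\qquad E^-=\{\tau\le T,\ \varphi(-\mathbf e^{S'})<M-\varepsilon\}.$$

Take $G$ as in Lemma 3 for $F_s$ and $A=[y+s,\infty)$. Let $S^*\supseteq S$ be the set of all voters with grade in $A$. Under $G$, the profile $\mathbf e^{S^*}$ is a sample from the two-point electorate above. By monotonicity, $\mathbb P_G(E^+\mid\xi)\le\delta^+(\xi)$. Lemma 3 and its mirror image then give
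$$\mathbb P_{F_s}(E^+\cup E^-\mid\xi)\le\kappa(\xi).$$

Now suppose that all grades lie in $[-M,M]$ and that $|\rho|\le M-\varepsilon$ on $[y,z+\Lambda]$. Since $\mathcal N$ is finite and $\rho$ is monotone, this fails with probability $o(1)$ as $M\to\infty$, uniformly in $s$.

Suppose also that $\tau\le T$ and neither $E^+$ nor $E^-$ occurs. Moving the non-jurors to $-M$ and applying Lemma 2 gives $\varphi(\mathbf v)\le\rho(y+s)$. Moving them to $M$ gives $\varphi(\mathbf v)\ge\rho(z+s)$. This is impossible when $\rho(y+s)<\rho(z+s)$. Therefore
$$\mathbb P_{F_s}(\tau>T)\ge\mathbb E\big[\mathbf 1\{\rho(y+s)<\rho(z+s)\}\,(1-\kappa)\big]-o(1).\tag{3}$$
Note that $\kappa$ does not depend on $s$.

**Step 2: under DSP, $\rho$ increases often.** Put $d=z-y$, $r=\min\{1,d/(2\varepsilon)\}$ and $I=[y,y+\Lambda]$. For a fixed seed, let
$$Y=\{u\in I:\rho(u)<\rho(u+d)\},\qquad Z=\{u\in I:|\rho(u)-u|\le\varepsilon\}.$$
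Write $|\cdot|$ for Lebesgue measure. Reliability for point masses gives $\mathbb E|Z|\ge(1-\delta)\Lambda$.

The level sets of $\rho$ partition $I$ into single points and countably many intervals of positive length. A level set of length $\ell$ meets $Z$ in measure at most $\min\{2\varepsilon,\ell\}$. Set aside the level set containing the right endpoint of $I$. Every remaining single point belongs to $Y$. Every remaining interval of length $\ell$ meets $Y$ in measure at least $\min\{d,\ell\}\ge r\min\{2\varepsilon,\ell\}$. Hence
$$|Y|\ge r(|Z|-2\varepsilon).$$

Average (3) over $s$. Since $\zeta(1-\kappa)\ge\zeta-\kappa$ for $\zeta\le1$, we obtain
$$\frac1\Lambda\int_0^\Lambda\mathbb P_{F_s}(\tau>T)\,ds\ge r\Big(1-\delta-\frac{2\varepsilon}\Lambda-\bar\pi\Big)-o(1).$$
Letting $M\to\infty$ and then $\Lambda\to\infty$ proves statement 1.

**Step 3: under SP, $\rho$ increases with high probability.** Suppose $\rho(y)>y$. Change the voters one at a time from $y$ to $y-\varepsilon$. By SP the final grade never decreases, so $\rho(y-\varepsilon)>y$. This grade is too high for the point mass at $y-\varepsilon$. Thus $\mathbb P(\rho(y)>y)\le\delta$, and symmetrically $\mathbb P(\rho(z)<z)\le\delta$.

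So $\rho(y)<\rho(z)$ with probability at least $1-2\delta$. Inequality (3) at $s=0$, with $M\to\infty$, proves statement 2. ∎

### A.4 Proof of Theorem 2

**Lower bound for all procedures.** By continuity there is $x\in[\mu-\varepsilon,\mu+\varepsilon]$ with $F(x+\varepsilon)=1-F(x-\varepsilon)$. Call this value $p$. Take $G$ as in Lemma 3 with $A=[x-\varepsilon,\infty)$. Every grade at least $x$ is too high for $G$, so
$$\mathbb P_F(\tau\le T,\ \varphi\ge x)\le\pi_T(p,\delta).$$
The same bound holds for $\varphi\le x$. By (2), $\mathbb P_F(\tau>\theta L)\to1$ for every $\theta<h_F(x)$, and $h_F(x)\ge c_{\rm all}(F)$. The estimate is the same for all translations of $F$, so it bounds both $\mathbb E_F\tau$ and $\overline{\mathbb E}_F\tau$.

**Lower bounds for SP and DSP.** Fix $0<\theta<1/K(1/2)$. By continuity and monotonicity there are $-\infty\le y_\theta<\mu<z_\theta\le\infty$ such that
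$$\{y\le\mu:\theta K(1-F(y))<1\}=(y_\theta,\mu],\qquad\{z\ge\mu:\theta K(F(z))<1\}=[\mu,z_\theta).$$
Take $y_\theta<y<\mu<z<z_\theta$ and $T=\lfloor\theta L\rfloor$. By (2), $\bar\pi\to0$.

Under SP, Proposition 2 gives $\mathbb P_{F_s}(\tau>\theta L)\to1$ uniformly in $s$. Letting $\theta\uparrow1/K(1/2)$ proves the bound.

Under DSP, apply Proposition 2 and then let $y\downarrow y_\theta$ and $z\uparrow z_\theta$. This gives
$$\liminf_{\delta\to0}\overline{\mathbb P}_F(\tau>\theta L)\ge\min\Big\{1,\frac{z_\theta-y_\theta}{2\varepsilon}\Big\}.$$
Now $h_F(x)\le\theta$ exactly when $z_\theta-\varepsilon\le x\le y_\theta+\varepsilon$. So the right-hand side equals $\mathbb P(h_F(X)>\theta)$, where $X$ is uniform on $[\mu-\varepsilon,\mu+\varepsilon]$. Fatou's lemma, applied in $\Lambda$ and then in $\delta$, yields
$$\liminf_{\delta\to0}\overline{\mathbb E}_F\,\tau/L\ge\int_0^{1/K(1/2)}\mathbb P(h_F(X)>\theta)\,d\theta=c_{\rm DSP}(F).$$

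**Upper bound for SP.** Announce the majority grade of $n$ voters, where $n$ is the least odd integer with $nK(1/2)\ge\log(2/\delta)$. Chernoff's bound states that $\mathbb P(\mathrm{Bin}(t,q)\ge a)\le e^{-tK(a/t)}$ for $qt\le a\le t$. So $a_n=(n+1)/2$, with all other quotas infinite, is a quota sequence. Lemma 1 gives reliability, and $n/L\to c_{\rm SP}$.

**The other two upper bounds.** Let $N=\lceil2L/K(1/2)\rceil$ and $\beta=L+\log(2N)$. Let $a_t$ be the least integer $a\in[qt,t]$ with $tK(a/t)\ge\beta$, or $\infty$ if there is none. For small $\delta$ we have $\beta\le NK(1/2)$, and Chernoff's bound shows that this is a quota sequence.

Fix $x\in[\mu-\varepsilon,\mu+\varepsilon]$ and $\theta$ with $h_F(x)<\theta<2/K(1/2)$. Since $\beta/L\to1$, the law of large numbers shows that both half-lines in the definition of $\tau_x$ are approved by time $\lceil\theta L\rceil$, with probability tending to one. As $\tau_x/L$ is bounded,
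$$\limsup_{\delta\to0}\mathbb E_F\,\tau_x/L\le h_F(x).\tag{4}$$

For DSP, use the random-scale mechanism. The grade $X$ of its scale in $[\mu-\varepsilon,\mu+\varepsilon)$ is uniform and independent of the votes. Proposition 1 gives $\tau\le\tau_X$. Integrating (4), which boundedness permits, gives the bound $c_{\rm DSP}(F)$.

Without incentive constraints, stop as soon as some real $x$ satisfies the condition of Lemma 1. The set of such $x$ is a compact interval, and we announce its midpoint. A median of the $N$ grades qualifies by time $N$, so $\tau\le\tau_x$ for every $x$. Then (4) gives the bound $c_{\rm all}(F)$.

The expected jury size of each of the three procedures is invariant under translations of $F$. The lower bounds therefore show that the limits exist and have the stated values. ∎

### A.5 Proof of Theorem 3

**Lower bound.** In Proposition 2, take $y$ and $z$ at distance $\min\{\varepsilon,\eta/f\}$ from $\mu$, and $T=\lfloor L/(90\eta^2)\rfloor$. Both $1-F(y)$ and $F(z)$ lie in $[1/2,1/2+\eta]$. For $\eta\le1/4$,
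$$K(1/2+\eta)=2\eta\log\frac{1+2\eta}{1-2\eta}\le9\eta^2.$$
By (1), $\bar\pi\le2(1/10+\log2/\log20)<2/3$, so $1-\delta-\bar\pi>1/4$. Hence
$$\overline{\mathbb E}_F\,\tau\ge\frac{T+1}4\min\Big\{1,\frac\eta{f\varepsilon}\Big\}\ge\frac L{360\,\eta(\eta+f\varepsilon)}.$$

**Upper bound.** Put $\lambda=\log(4/\delta)$. For each integer $j\ge0$ with $m_j:=2^j\eta\le1/2$, let
$$t_j=\Big\lceil\frac{\lambda+j}{2m_j^2}\Big\rceil,\qquad a_{t_j}=\lceil t_j(q+m_j)\rceil.$$
The $t_j$ are strictly decreasing. Let $N=t_0$, and let all other quotas be infinite. Then $a_N=\lceil N/2\rceil$. By Hoeffding's inequality, the sum in Definition 4 is at most $\sum_je^{-\lambda-j}\le\delta/2$. We use the random-scale mechanism with these quotas.

Let $A$ be a half-line with $F(A)\ge q+m$, where $\eta\le m\le1$. We claim that
$$\mathbb E_F\min\{N,\sigma(A)\}\le96\,\lambda\,\eta^{-1/2}m^{-3/2}.\tag{5}$$
If $m<2\eta$, this follows from $N\le\lambda/\eta^2$.

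Otherwise, let $l$ be the largest index with $m_l\le m/2$, so that $m_l>m/4$. For $j\le l$ we have $m-m_j\ge m_l$, and Hoeffding's inequality gives
$$\mathbb P_F(\sigma(A)>t_j)\le e^{-2t_jm_l^2}\le e^{-4^{l-j}}.$$
Also $t_{j-1}\le4^{l-j+1}t_l$ for $1\le j\le l$. Therefore
$$\mathbb E_F\min\{N,\sigma(A)\}\le t_l+\sum_{j=1}^lt_{j-1}\,\mathbb P_F(\sigma(A)>t_j)\le t_l\Big(1+\sum_{i\ge0}4^{i+1}e^{-4^i}\Big)\le3t_l.$$
Finally, $t_l\le16(\lambda+l)/m^2$ and $\lambda+l\le2\lambda\,2^{l/2}\le2\lambda\sqrt{m/\eta}$. This proves (5).

Let $X$ be the grade of the scale in $[\mu-\varepsilon,\mu+\varepsilon)$. Both half-lines in the definition of $\tau_X$ have mass at least $q+m$, where $m=\eta+f(\varepsilon-|X-\mu|)$ is uniform on $[\eta,\eta+f\varepsilon]$. The mean of $\eta^{-1/2}m^{-3/2}$ is
$$\frac2{\eta f\varepsilon}\Big(1-\sqrt{\frac\eta{\eta+f\varepsilon}}\Big)\le\frac2{\eta(\eta+f\varepsilon)}.$$
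Since $\tau\le\tau_X$ and $\lambda\le2L$, applying (5) to the two half-lines proves the bound. ∎

### A.6 Proof of Proposition 3

Use the quotas $(a_t)$ that led to (4), and put $\varepsilon'=\varepsilon/2$. For every real $c$, let the verdict be "above" if
$$\sigma((c-\varepsilon',\infty))\le\sigma((-\infty,c+\varepsilon']),$$
and "below" otherwise. As in Proposition 1, the verdicts are monotone in $c$, both occur, and all are reached by time $N$. Stop when all of them are reached. Let $c^*$ be the supremum of the points with verdict "above". Announce $c^*-\varepsilon'$ or $c^*+\varepsilon'$ with equal probability.

Let $c$ tend to $c^*$ from each side. Since there are finitely many grades, both $[c^*-\varepsilon',\infty)$ and $(-\infty,c^*+\varepsilon']$ are approved. So Lemma 1 applies to both possible announcements.

The expected distance for voter $i$ is $\max\{\varepsilon',|c^*-v_i|\}$. It is already minimal if $|c^*-v_i|\le\varepsilon'$. Suppose $c^*>v_i+\varepsilon'$. At every $c\in(v_i+\varepsilon',c^*)$, voter $i$ counts only for the lower half-line, and the verdict is nevertheless "above". No lie changes that verdict, so no lie decreases $c^*$. The other case is symmetric.

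For any $x$, all verdicts have been reached once $(x-\varepsilon',\infty)$ and $(-\infty,x+\varepsilon']$ are approved. The cost bound follows from (4) with $\varepsilon'$ in place of $\varepsilon$. ∎
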